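\documentclass[acmsmall,nonacm]{acmart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}

\newcommand{\Int}{\mathit{Int}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LP}{\texttt{LongestPaths}}
\newcommand{\qef}{\hfill$\scriptstyle\blacksquare$}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{\emph{#1}}\enspace}

\begin{document}

\title{Near-Quadratic Least Fixpoint Computation for Intervals with Constant Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abstract interpreters solve interval constraints using widening, which loses precision and makes the result depend on the iteration strategy. The least fixpoint has neither defect, but the best known algorithms for it take cubic time. This paper presents a deterministic algorithm that computes the least fixpoint in $\tO(m^2w^2)$ time, where $m$ is the number of constraints and finite bounds are restricted to $w$ bits. The constraints may use addition, negation, full multiplication, and intersection with constant intervals, and their dependency graph is arbitrary. The algorithm is a form of Newton's method, and our main result is that it needs only $O(mw\log(mw))$ steps. In parallel, it has span $\tO(mw)$ with polynomial work; the work is $\tO(m^2w\tau^3)$ given a balanced tree decomposition of width $\tau$. Finally, we show that the exponent $2$ is optimal under the Strong Exponential Time Hypothesis. An algorithm running in $m^{2-\varepsilon}\poly(w)$ time would even give an exponentially faster satisfiability algorithm for general circuits.
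\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A static analyzer is judged by its running time, by the precision of its invariants, and by whether two runs on the same input agree~\cite{bessey}. This paper determines, for a large class of interval analyses, how much time it takes to have the last two properties in full.

An analysis based on \emph{abstract interpretation}~\cite{cc77} has three ingredients:
\begin{enumerate}[label={\bfseries C\arabic*}]
\item \emph{An abstract domain.} We consider the domain of integer intervals~\cite{cc76}.
\item \emph{A system of monotone constraints.} Each constraint $X \sqsupseteq e$ states that the interval $X$ contains the value of an expression $e$. Every solution is an inductive invariant of the program. The least solution, or \emph{least fixpoint}, is the most precise of them.
\item \emph{A solver.} Ascending chains of intervals are too long for plain iteration. Solvers therefore apply \emph{widening}, and return a solution that may be far above the least one.
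\end{enumerate}

Widening is not monotone, so its result depends on the order in which the constraints are applied. Bourdoncle~\cite{bourdoncle} chose this order using a weak topological order of the dependency graph. Kim, Venet, and Thakur~\cite{kvt} relaxed it to a \emph{weak partial order (WPO)}, and obtained a parallel solver that always returns Bourdoncle's result. Their solver achieves determinism by restricting the schedule. Its result still depends on where widening is applied, and it still misses invariants that the domain can express.

A solver that returns the least fixpoint is deterministic for a simpler reason: there is only one correct output. Su and Wagner~\cite{su} showed that this output can be computed in polynomial time when guards compare variables with constants. Leroux and Sutre~\cite{leroux} gave an $O(m^3)$ algorithm for $m$ constraints that also handles full multiplication; see also~\cite{gawlitza09}. To our knowledge, this has remained the best bound since 2007. It leaves three gaps: (i)~exact solving is cubic, whereas Bourdoncle's bound for interval widening is at most quadratic; (ii)~it takes $O(m)$ phases of $O(m)$ rounds each, so its span bound is quadratic even if every round runs in parallel; and (iii)~no lower bound explains how much of this cost is necessary.

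This paper closes these gaps when bounds fit in a machine word. We work in the lattice of intervals whose finite bounds have $w$ bits. Its least fixpoint is also the least fixpoint over unbounded intervals whenever the finite bounds of the latter fit in $w$ bits~(\S\ref{sec:prelim}). Our algorithm repeatedly solves a linearization of the constraints, which is a longest-path problem. Guards and saturating bounds change the system $O(m)$ times, and solving the system between two changes can take $\Omega(m)$ such steps. We prove that these two costs essentially add, and do not multiply. The key insight is that a further step is needed only when some increment has been amplified. A long chain of amplifications cannot be traversed twice without driving a bound to its maximum, which happens to each bound only once.

The class of constraints is that of Leroux and Sutre. It excludes division, as well as comparisons between two variables that both depend on the comparison. Unlike the cubic bound, ours depends on $w$. The results are theoretical, and we have not implemented the algorithm.

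This paper makes the following contributions, where $\tO$ hides factors polylogarithmic in $m$ and $w$:
\begin{itemize}
\item We present a concurrent algorithm that returns the least fixpoint however its choices are resolved~(\S\ref{sec:algorithm}), and prove that it takes $O(mw\log(mw))$ steps~(\S\ref{sec:steps}).
\item We derive a deterministic $\tO(m^2w^2)$-time algorithm, and deterministic parallel algorithms with span $\tO(mw)$. Given a balanced tree decomposition of width $\tau$, the parallel work is $\tO(m^2w\tau^3)$~(\S\ref{sec:cost}).
\item We show that time $m^{2-\varepsilon}\poly(w)$ is impossible under the Strong Exponential Time Hypothesis. This holds for programs with a single loop, and for every sound analyzer that is at least as precise as the least fixpoint~(\S\ref{sec:lower}).
\end{itemize}
\S\ref{sec:overview} illustrates the approach; \S\ref{sec:prelim} fixes notation; \S\ref{sec:bound} translates intervals to integers; \S\ref{sec:related} discusses earlier work; \S\ref{sec:conclusion} concludes.

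\section{Overview}
\label{sec:overview}

\runin{Interval constraints.}
Consider a loop that may increment \texttt{x} while $\texttt{x}\le 99$. It can be entered with $\texttt{x}=0$, or along a second edge with \texttt{x} in $Z$. The interval $X$ at its head is described by
\[
Z \sqsupseteq [0,100], \qquad
Y \sqsupseteq X \sqcap [-\infty,99], \qquad
X \sqsupseteq [0,0] \sqcup Z \sqcup X \sqcup (Y+[1,1]).
\]
The least fixpoint has $X=[0,100]$.

\runin{Widening.}
Suppose that $X$ is a widening point. If $Z$ is computed first, then $X$ starts at $[0,100]$ and is stable. If the loop is iterated first, then $X$ grows from $[0,0]$ and is widened to $[0,\infty]$. A WPO forces the first order. Now delete the second entry edge. The least fixpoint is unchanged, but every order gives $[0,\infty]$. Narrowing does not help, because $X$ occurs in its own right-hand side.

\runin{Saturation.}
Let $x$ and $y$ be the upper bounds of $X$ and $Y$. They satisfy $y\ge\min(x,99)$ and $x\ge y+1$. Each trip around this cycle gains $1$, so the cycle can only stop when $y$ reaches its ceiling $99$. Exact solvers set $y$ to $99$ at once~\cite{su,leroux}. We say that $y$ is \emph{saturated}. There are $O(m)$ saturations, and $O(m)$ guards that become true. The cubic algorithms spend $O(m)$ rounds of iteration, of cost $O(m)$ each, to find the next such event.

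\runin{Newton steps.}
If all constraints have the form $x\ge y+c$, then a single longest-path computation can replace these rounds. For a constraint $x\ge y+z$, we let one argument grow while the other keeps its current value, and take the better of the two choices. This is Newton's method for the max-plus semiring~\cite{ekl}. After such a step, the constraint can be violated only if \emph{both} arguments have grown.

\runin{Counting the steps.}
Consider $z_i\ge z_{i-1}+z_{i-1}$ for $1\le i\le L$, with all values $0$, and add $z_0\ge1$. Step $j$ raises $z_i$ by $\binom{i}{j-1}$, so $z_L$ reaches $2^L$ after $L+1$ steps. Now add constraints that raise $z_0$ to $j+1$ once $z_L\ge j2^L$. Each of them costs another $L+1$ steps. With $L=\Theta(m)$, the total is quadratic, which is no better than before.

However, this example needs numbers of more than $L$ bits. Subtracting constants along the chain can keep the numbers small during one traversal, but the next increment to $z_0$ is still doubled at every link. It then saturates some unknown in every stretch of $w$ links. This suggests charging $w$ steps to each saturation. The difficulty is that the chains are not fixed: they branch, they share unknowns, and one saturation may be blamed by many of them. \S\ref{sec:steps} controls this sharing by measuring how long each computed value survives.

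\section{Mathematical Preliminaries}
\label{sec:prelim}

Let $\Int$ be the lattice of integer intervals, including the empty interval $\bot$ and the unbounded intervals. Fix an integer $W\ge2$, and let $w=\lceil\log_2(2W+2)\rceil$. The lattice $\Int_W$ consists of the intervals whose finite bounds lie in $[-W,W]$. It is closed under intersection, so every $I\in\Int$ has a least superset $\rho(I)\in\Int_W$.

\begin{definition}
\label{def:interval}
An \emph{interval system} is a set of $m$ constraints $X\sqsupseteq e$, where $e$ is one of
\[
I, \qquad -Y, \qquad Y+Z, \qquad Y\cdot Z, \qquad Y\sqcap I, \qquad Z\mathbin{?}Y .
\]
Here $X,Y,Z$ are unknowns and $I\in\Int_W$ is a constant. An arithmetic expression denotes the smallest interval containing all elementwise results. The value of $Z\mathbin{?}Y$ is $\bot$ if $Z=\bot$, and $Y$ otherwise. The \emph{least fixpoint} is the least solution with values in $\Int_W$. The \emph{dependency graph} has an edge from each unknown of $e$ to $X$. \qef
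\end{definition}

Every solution in $\Int_W$ is a solution in $\Int$. Hence, if the least solution in $\Int$ has its finite bounds in $[-W,W]$, it is the least fixpoint in our sense.

Programs are translated in the usual way, with one unknown for each program point and variable, and extra unknowns for subexpressions. A guard intersects the tested variable with a constant. The operator $?$ makes all variables $\bot$ after a guard that fails. Joins are expressed by several constraints with the same left-hand side.

We count arithmetic operations on words of $O(w+\log m)$ bits. The \emph{work} of a parallel algorithm is its total number of operations, and its \emph{span} is the length of its longest chain of dependent operations. A tree decomposition is \emph{balanced} if it is binary, has $O(m)$ bags, and has depth $O(\log m)$. Every decomposition can be balanced at the cost of a constant factor in its width~\cite{bh}.

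We use two results on graphs with $m$ edges and integer weights of absolute value at most $U$. Both are usually stated for shortest paths; we negate the weights.
\begin{enumerate}[label={P\arabic*.},ref={P\arabic*}]
\item\label{it:seq} A deterministic algorithm computes the longest distances from a source, or reports a positive cycle, in $\tO(m)\log(mU)$ time~\cite{hjs}. Randomized near-linear algorithms were known earlier~\cite{bnw,bcf}.
\item\label{it:par} If $U\le\poly(m)$ and there is no positive cycle, a randomized algorithm computes these distances with high probability, using $\tO(m)$ work and $m^{1/2+o(1)}$ span~\cite{fischer}.
\end{enumerate}

\section{Bound Systems}
\label{sec:bound}

This section introduces the integer systems on which the algorithm operates, and shows that they capture interval systems. The translation follows the ideas of~\cite{leroux,gs07}. We need one extra property: each operation either preserves increments exactly or at least doubles them.

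\begin{definition}
\label{def:bound}
A \emph{$w$-bit bound system} consists of a finite set $V$ of unknowns and a finite set of rules. Each $v\in V$ has an integer \emph{floor} $b_v$ and \emph{ceiling} $c_v$, with $0\le c_v-b_v<2^w$. A \emph{valuation} is an integer vector $x$ with $b\le x\le c$.

A rule $r$, written $v\Leftarrow f_r$, has a \emph{target} $v$, an integer function $f_r$ of at most two \emph{arguments} in $V$, and a set of \emph{guards} of the form $x_g\ge\theta$. It is \emph{enabled} at $x$ if all its guards hold. Every rule is of one of two kinds:
\begin{enumerate}[label={B\arabic*.},ref={B\arabic*}]
\item \emph{Additive}: $f_r(x)$ is $\kappa$, $x_a+\kappa$, or $x_a+x_{a'}+\kappa$ for a constant $\kappa$, where $a=a'$ is allowed.
\item \emph{Steep}: $f_r(y)-f_r(x)\ge2(y_a-x_a)$ for every argument $a$ and all valuations $x\le y$ such that $r$ is enabled at $x$.
\end{enumerate}
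A valuation $x$ is a \emph{solution} if $x_v\ge\min(c_v,f_r(x))$ for every rule $v\Leftarrow f_r$ enabled at $x$. The \emph{size} of the system is its total number of unknowns, rules, and guards. \qef
\end{definition}

Let $r$ be enabled at $x$, and let $x\le y$. Then $r$ is enabled at $y$, and for every argument $a$,
\begin{equation}
f_r(y)\ge f_r(x) \qquad\text{and}\qquad f_r(y)\ge f_r(x)+(y_a-x_a).
\label{eq:slope}
\end{equation}
In particular, the system is monotone and has a least solution, which we denote by $\mu$.

\begin{theorem}
\label{thm:encode}
An interval system with $m$ constraints can be translated in linear time to a $w$-bit bound system of size $O(m)$ whose least solution encodes the least fixpoint. All constants and function values have $O(w)$ bits.
\end{theorem}
\begin{proof}
Encode an interval $X$ by three unknowns $X^\circ\in[0,1]$ and $X^+,X^-\in[-W,W+1]$. The encoding of $\bot$ is $(0,-W,-W)$. The encoding of $[l,u]$ is $(1,u,-l)$, with $W+1$ standing for $\infty$. This map is injective, and preserves joins and the least element. Clipping a bound to its floor and ceiling implements $\rho$.

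Below, $p$ and $q$ range over $\{+,-\}$. For a constant $c$, the term $\min(Y^p,c)$ stands for a fresh auxiliary unknown with range $[-W,c]$ and one unguarded rule that copies $Y^p$. In the least solution, this unknown has the value its name suggests.

Discard the constraints that mention the constant $\bot$. Every other constraint $X\sqsupseteq e$ yields the rule $X^\circ\Leftarrow1$ and the rules listed below. All of these carry the guard $U^\circ\ge1$ for each unknown $U$ of $e$.

[$I$, $-Y$, $Z\mathbin{?}Y$] The rules are $X^p\Leftarrow I^p$, $X^p\Leftarrow Y^{-p}$, and $X^p\Leftarrow Y^p$, respectively.

[$Y\sqcap I$] The rules are $X^p\Leftarrow\min(Y^p,I^p)$. These rules and the rule for $X^\circ$ also carry the guards $Y^+\ge-I^-$ and $Y^-\ge-I^+$, which state that $Y$ meets $I$.

[$Y+Z$] The rules are $X^p\Leftarrow Y^p+Z^p$ and two copies of $X^p\Leftarrow W+1$. One copy is guarded by $Y^p\ge W+1$, and the other by $Z^p\ge W+1$.

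[$Y\cdot Z$] Add $X^p\Leftarrow0$ guarded by $Y^+\ge0$ and $Y^-\ge0$, and likewise for $Z$. These rules account for zero factors. The interval $Y$ contains an integer of sign $p$ iff $Y^p\ge1$. In that case, the magnitudes of such integers range from $-\min(Y^{-p},-1)$ to $Y^p$. The nonzero products are therefore described by
\[
X^{pq}\Leftarrow Y^p Z^q
\qquad\text{and}\qquad
X^{-pq}\Leftarrow-\min(Y^{-p},-1)\min(Z^{-q},-1),
\]
both guarded by $Y^p\ge1$ and $Z^q\ge1$. Replace each of these by three rules, using the identities
\begin{align*}
\alpha\beta&=\max\{\alpha,\ \ \beta,\ \ \alpha\beta\text{ if }\alpha,\beta\ge2\}\qquad(\alpha,\beta\ge1),\\
-\min(\alpha,-1)\min(\beta,-1)&=\max\{-\min(\alpha,-2)\min(\beta,-2),\\
&\hspace{4em}\min(\alpha,-1)\text{ if }\beta\ge-1,\ \ \min(\beta,-1)\text{ if }\alpha\ge-1\}.
\end{align*}
Each condition becomes a guard. In the remaining products, both factors have magnitude at least $2$, so those rules are steep. All other rules are additive.

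Substitute the values of the auxiliary unknowns, which does not change the least solution. In each case, if the operands hold encodings of intervals, then the least values that the rules force on $(X^\circ,X^+,X^-)$ encode $\rho(e)$. By induction, the Kleene iterates of the bound system encode those of the interval system. Both lattices are finite, so the limits correspond.
\end{proof}

\section{Deterministic Concurrent Least Fixpoint Algorithm}
\label{sec:algorithm}

This section presents the algorithm and proves that its output does not depend on any of its choices. An unknown $v$ is \emph{saturated} at $x$ if $x_v=c_v$. A rule is \emph{active} at $x$ if it is enabled and its target is not saturated.

\begin{definition}
The \emph{increment graph} $H(x)$ has a source $s$ and one vertex for each unsaturated unknown. It has an edge of weight $0$ from $s$ to every other vertex. For each active rule $v\Leftarrow f_r$, it has an edge of weight $f_r(x)-x_v$ to $v$ from $s$ and from each unsaturated argument of $r$. \qef
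\end{definition}

Algorithm~\ref{alg:solve} uses a subroutine \LP{}. It returns a cycle of positive weight if there is one. Otherwise it returns the longest distances $\delta$ from $s$, together with a tree of longest paths. We set $\delta_v=0$ for saturated $v$. The rules are evaluated concurrently when $H(x)$ is built, and no unknown is ever widened.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Bound system with floors $b$ and ceilings $c$}
\KwOut{Least solution $\mu$}
$x\coloneqq b$\;
\While{$H(x)$ has an edge of positive weight}{
  call \LP$(H(x))$\;
  \eIf{it returns a cycle, or $\delta_v\ge c_v-x_v$ for some unsaturated $v$}{
    $P\coloneqq$ the walk from $s$ that circles the cycle forever, or the tree path to $v$\;
    $z\coloneqq$ the first unknown on $P$ reached with total weight at least $c_z-x_z$\label{li:first}\;
    $x_z\coloneqq c_z$\tcp*{Saturation}
  }{
    $x\coloneqq x+\delta$\tcp*{Newton step}
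  }
}
\Return $x$\;
\caption{\texttt{Solve}}
\label{alg:solve}
\end{algorithm}

Line~\ref{li:first} does not need to unroll the cycle. Suppose the cycle has weight $\gamma>0$, and its vertex $u$ is first reached with total weight $p_u$. Then $u$ first meets the condition on lap $\max(0,\lceil(c_u-x_u-p_u)/\gamma\rceil)$. We select the earliest lap, and the earliest vertex within it.

\begin{example}
Let the unknowns $u$ and $v$ have floor $0$ and ceilings $1000$ and $99$. The rules $v\Leftarrow x_u$ and $u\Leftarrow x_v+1$ model the loop of \S\ref{sec:overview}. Initially, the edges $u\to v$ and $v\to u$ have weights $0$ and $1$. They form a positive cycle, and the algorithm saturates $v$. The next increment graph has an edge $s\to u$ of weight $100$. One Newton step gives the solution $(100,99)$. \qef
\end{example}

The following lemma shows that walks in $H(x)$ certify lower bounds on $\mu$.

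\begin{lemma}
\label{lem:walk}
Let $x\le\mu$. Let $s,v_1,\dots,v_k$ be a walk in $H(x)$ whose first $i$ edges have total weight $p_i$. If $p_i<c_{v_i}-x_{v_i}$ for all $i<k$, then $\mu_{v_k}\ge\min(c_{v_k},x_{v_k}+p_k)$.
\end{lemma}
\begin{proof}
Let $\Delta=\mu-x$ and $\Delta_s=0$. Consider an edge $a\to v$ of weight $\omega$ that comes from a rule $r$. By \eqref{eq:slope},
\[
\mu_v\ \ge\ \min(c_v,f_r(\mu))\ \ge\ \min(c_v,f_r(x)+\Delta_a)\ =\ \min(c_v,x_v+\omega+\Delta_a).
\]
The resulting inequality also holds for the edges of weight $0$ from $s$. Induction along the walk gives $\Delta_{v_i}\ge p_i$ for $i<k$, and the claim for $v_k$.
\end{proof}

\begin{theorem}
\label{thm:correct}
Every execution of Algorithm~\ref{alg:solve} terminates and returns $\mu$.
\end{theorem}
\begin{proof}
We show that $x\le\mu$ is invariant. For a saturation, Lemma~\ref{lem:walk} gives $\mu_z=c_z$. In a Newton step, $\delta_v<c_v-x_v$ for all unsaturated $v$, so Lemma~\ref{lem:walk} applies to every tree path and gives $x+\delta\le\mu$.

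Every iteration raises some unknown. For a Newton step, this is because each edge of positive weight has a copy that leaves $s$. Hence the algorithm terminates. At that point no active rule is violated, so $x$ is a solution, and $x=\mu$.
\end{proof}

\section{Convergence in a Near-Linear Number of Steps}
\label{sec:steps}

This section proves our main result. Fix a $w$-bit bound system of size $m$ and any execution of Algorithm~\ref{alg:solve}. There are at most $m$ saturations, so it remains to bound the number $N$ of Newton steps. We may assume that $N\ge1$.

Number the Newton steps $1,\dots,N$. Let $y^t$ and $x^t=y^t+\delta^t$ be the valuations before and after step $t$. For $t>N$, let $y^t=x^t=\mu$ and $\delta^t=0$. Thus $y^1\le x^1\le y^2\le x^2\le\cdots$, and saturations take place between $x^{t-1}$ and $y^t$. A Newton step never saturates an unknown. For every $t\ge1$, every rule $v\Leftarrow f_r$ active at $y^t$, and every argument $a$ of $r$, we have
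\begin{equation}
x^t_v\ge f_r(y^t)\qquad\text{and}\qquad x^t_v\ge f_r(y^t)+\delta^t_a .
\label{eq:step}
\end{equation}
For $t\le N$, this is the triangle inequality for longest distances. For $t>N$, it holds because $\mu$ is a solution.

An \emph{update} is a pair $(v,t)$ with $\delta^t_v>0$. Each of the steps $1,\dots,N$ has at least one update. A step $t$ with $2\le t\le N$ is \emph{quiet} if $y^t=x^{t-1}$ and the same rules are enabled at $y^{t-1}$ and $y^t$. An unknown is saturated at most once, and a rule becomes enabled at most once. Hence at most $m$ of the steps $2,\dots,N$ are not quiet.

\subsection{Parents of an Update}

We first record the cause of each update $(v,t)$ in a quiet step. The tree edge $a\to v$ of step $t$ comes from some rule $r$, because $\delta^t_v>0$. Therefore $x^t_v=f_r(y^t)+\delta^t_a$, where $\delta^t_s=0$. There are two cases.

\smallskip\noindent\textsc{[Forwarded update]:} If $\delta^t_a>0$, then the only \emph{parent} of $(v,t)$ is the update $(a,t)$.

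\smallskip\noindent\textsc{[Amplified update]:} If $\delta^t_a=0$, then $f_r(x^{t-1})=x^t_v>x^{t-1}_v$. The step is quiet, so $r$ was also active at $y^{t-1}$. By \eqref{eq:step}, the difference $f_r(x^{t-1})-f_r(y^{t-1})$ is positive and exceeds $\delta^{t-1}_u$ for every argument $u$ of $r$. If $r$ is additive, it must therefore have two arguments $u$ and $u'$, both updated in step $t-1$. If $r$ is steep, then some argument $u$ was updated in step $t-1$, and we let $u'=u$. The \emph{parents} of $(v,t)$ are $(u,t-1)$ and $(u',t-1)$, counted twice if they coincide. For both kinds of rule, every valuation $z\ge x^{t-1}$ satisfies
\begin{equation}
f_r(z)-f_r(x^{t-1})\ \ge\ (z_u-x^{t-1}_u)+(z_{u'}-x^{t-1}_{u'}).
\label{eq:amp}
\end{equation}

Forwarded updates follow the edges of a tree. Following parents from any update in a quiet step thus leads to an amplified update, and from there to the previous step.

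For an update $(v,t)$ and $k\ge1$, let
\[
D_k(v,t)=x^{t+k}_v-x^t_v
\]
be the growth of $v$ during the next $k$ steps. The next lemma shows that later growth of a parent is passed on to its child with the same delay $k$. This holds whatever the algorithm does in between; in particular, the later steps need not be quiet.

\begin{lemma}
\label{lem:replay}
Let $(v,t)$ be an update in a quiet step, and let $k\ge1$. If $v$ is saturated at $y^{t+k}$, then $D_k(v,t)\ge1$. Otherwise, $D_k(v,t)$ is at least the sum of $D_k$ over the parents of $(v,t)$.
\end{lemma}
\begin{proof}
The first claim follows from $x^t_v<c_v$. In the other case, the rule $r$ used to define the parents is active at $y^{t+k}$. For a forwarded update, \eqref{eq:step} and \eqref{eq:slope} give
\begin{align*}
x^{t+k}_v
&\ge f_r(y^{t+k})+\delta^{t+k}_a
\ \ge\ f_r(y^t)+(y^{t+k}_a-y^t_a)+\delta^{t+k}_a\\
&=(x^t_v-\delta^t_a)+x^{t+k}_a-y^t_a
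\ =\ x^t_v+D_k(a,t).
\end{align*}
For an amplified update, \eqref{eq:step}, \eqref{eq:slope}, and \eqref{eq:amp} give
\[
x^{t+k}_v\ \ge\ f_r(y^{t+k})\ \ge\ f_r(x^{t-1+k})\ \ge\ f_r(x^{t-1})+D_k(u,t-1)+D_k(u',t-1),
\]
and $f_r(x^{t-1})=x^t_v$.
\end{proof}

\subsection{Lifetimes}

\begin{definition}
The \emph{lifetime} $\lambda(v,t)$ of an update is the least $k\ge1$ with $D_k(v,t)\ge1$, or $\infty$ if there is none. The largest lifetime of an update in step $t$ is denoted by $G(t)$. \qef
\end{definition}

A finite lifetime is at most $N$, because $x^{N+1}=\mu$. Each unknown has at most one update of infinite lifetime.

\begin{lemma}
\label{lem:mono}
In a quiet step $t$, the lifetime of an update is at most that of each of its parents. Consequently, $G(t)\le G(t-1)$.
\end{lemma}
\begin{proof}
If a parent has finite lifetime $k$, then both cases of Lemma~\ref{lem:replay} give $D_k\ge1$ for the child. Every update in step $t$ has an ancestor in step $t-1$.
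\end{proof}

Let $\sigma_v$ be the least $t$ such that $v$ is saturated at $y^t$, or $\infty$ if there is none. We will charge steps to updates whose value survives for much of the time that remains until saturation.

\begin{definition}
An update $(v,t)$ is \emph{durable} if $\sigma_v<\infty$ and $\lambda(v,t)\ge(\sigma_v-t)/2$. \qef
\end{definition}

\begin{lemma}
\label{lem:few}
Each unknown has at most $1+\log_2N$ durable updates.
\end{lemma}
\begin{proof}
If $\sigma_v<\infty$, then every update $(v,t)$ satisfies $1\le\sigma_v-t\le N$. Let $(v,t)$ be durable, and let $(v,t')$ be a later update. Then $t'\ge t+\lambda(v,t)$, and so $\sigma_v-t'\le(\sigma_v-t)/2$. Thus, the remaining time at least halves from each durable update to the next.
\end{proof}

The following lemma shows that $w$ consecutive quiet steps either halve a finite $G$ or contain a durable update.

\begin{lemma}
\label{lem:window}
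Suppose that steps $t-w+1,\dots,t$ are quiet and that $G(t-w)\le2G(t)<\infty$. Then one of these steps contains a durable update.
\end{lemma}
\begin{proof}
Let $k=G(t-w)$. Every update in step $t-w$ has $D_k\ge1$. Choose an update $(u,t)$ of lifetime $G(t)$. Let $A$ consist of $(u,t)$ and its ancestors in steps $t-w+1,\dots,t$.

Suppose that, for every $(v,t')\in A$, the unknown $v$ is unsaturated at $y^{t'+k}$. We claim that
\[
D_k(v,t')\ge2^{\,t'-(t-w)}\qquad\text{for all }(v,t')\in A.
\]
This follows from Lemma~\ref{lem:replay} by induction on the parent relation. A forwarded update inherits the bound of its parent in the same step. An amplified update receives the sum of two bounds from the previous step. In particular, $D_k(u,t)\ge2^w>c_u-b_u$, which is impossible.

Hence some $(v,t')\in A$ has $\sigma_v\le t'+k$. By Lemma~\ref{lem:mono},
\[
\lambda(v,t')\ \ge\ \lambda(u,t)\ =\ G(t)\ \ge\ k/2\ \ge\ (\sigma_v-t')/2 .
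\]
Therefore $(v,t')$ is durable.
\end{proof}

We can now count the steps.

\begin{theorem}
\label{thm:steps}
On a $w$-bit bound system of size $m$, every execution of Algorithm~\ref{alg:solve} calls \LP{} $O(mw\log(mw))$ times.
\end{theorem}
\begin{proof}
Let $\Lambda=1+\log_2N$ and $J=\lfloor(N-1)/w\rfloor$. For $1\le j\le J$, \emph{window} $j$ consists of the steps $(j-1)w+2,\dots,jw+1$. Let $g_j=G(jw+1)$ for $0\le j\le J$. Call a window quiet if all its steps are quiet. Every window falls into one of four classes.

\smallskip\noindent\textsc{[Not quiet]:} There are at most $m$ such windows.

\smallskip\noindent\textsc{[Quiet, $g_j=\infty$]:} The window contains an update of infinite lifetime. There are at most $m$ such windows.

\smallskip\noindent\textsc{[Quiet, $g_j<\infty$, and $g_{j-1}>2g_j$]:} The quiet windows form at most $m+1$ maximal runs. Within a run, $g_j$ does not increase, by Lemma~\ref{lem:mono}. It can drop from $\infty$ once, and can then halve at most $\log_2N$ times. There are at most $(m+1)\Lambda$ such windows.

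\smallskip\noindent\textsc{[Quiet, $g_{j-1}\le2g_j<\infty$]:} By Lemma~\ref{lem:window}, the window contains a durable update. By Lemma~\ref{lem:few}, there are at most $m\Lambda$ such windows.

\smallskip
Altogether, $J\le2m+(2m+1)\Lambda\le5m\Lambda$. Hence
\[
N\ \le\ (J+1)w\ \le\ 6mw\,(1+\log_2N),
\]
which implies $N=O(mw\log(mw))$. The saturations account for at most $m$ further calls.
\end{proof}

\begin{example}
Take the doubling chain of \S\ref{sec:overview} with $L$ links and $g\ge L$ guarded rules for $z_0$. Its size is $m=\Theta(g)$, it fits in $w=L+O(\log g)$ bits, and it takes $(g+1)(L+1)$ Newton steps. For $\log g\le L\le g$, Theorem~\ref{thm:steps} is thus tight up to its logarithmic factor. \qef
\end{example}

\section{Work and Span}
\label{sec:cost}

This section turns the bound on the number of steps into sequential and parallel running times.

\subsection{Implementing the Longest-Path Computation}

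Apart from \LP{}, an iteration of Algorithm~\ref{alg:solve} evaluates the rules and computes prefix sums along one path or cycle. This takes $\tO(m)$ work and polylogarithmic span. A \emph{distance routine} is an algorithm that computes the longest distances from a source, or reports that a positive cycle exists. The following standard lemma shows that such a routine is enough.

\begin{lemma}
\label{lem:oracle}
\LP{} can be implemented with $O(\log m)$ calls to a distance routine, plus $\tO(m)$ work and polylogarithmic span.
\end{lemma}
\begin{proof}
Let the graph have $n$ vertices, and replace each weight $\omega$ by $(n+1)\omega-1$. A simple cycle is now positive if it was positive before, and negative otherwise. Longest paths for the new weights are also longest for the old ones. If there is no positive cycle, then the edges that are tight for the distances form an acyclic graph. Choosing one tight edge into each vertex gives the tree.

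Otherwise, list the vertices starting with $s$. Use binary search to find the shortest prefix that induces a positive cycle, and let $z$ be its last vertex. Every positive cycle in this subgraph passes through $z$. Redirect the edges entering $z$ to a new vertex $z'$. The resulting graph has no positive cycle, and a longest path from $z$ to $z'$ is a positive cycle of the original graph. Paths are extracted from trees by pointer jumping.
\end{proof}

\begin{theorem}
\label{thm:time}
The least fixpoint in $\Int_W$ of an interval system with $m$ constraints can be computed deterministically in $\tO(m^2w^2)$ time.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:encode} and run Algorithm~\ref{alg:solve}. The result is correct by Theorem~\ref{thm:correct}. By Theorem~\ref{thm:steps} and Lemma~\ref{lem:oracle}, there are $\tO(mw)$ distance computations. Each is on a graph with $O(m)$ edges and weights of $O(w+\log m)$ bits, and takes $\tO(mw)$ time by~\ref{it:seq}.
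\end{proof}

The next theorem gives the parallel bounds.

\begin{theorem}
\label{thm:parallel}
The least fixpoint in $\Int_W$ of an interval system with $m$ constraints can be computed
\begin{enumerate}[label=(\roman*)]
\item deterministically, with span $\tO(mw)$ and work $\tO(m^4w)$;
\item deterministically, with span $\tO(mw)$ and work $\tO(m^2w\tau^3)$, given a balanced tree decomposition of width $\tau\ge1$ of the dependency graph;
\item for $w=O(\log m)$, by a randomized algorithm whose output is always correct, and which has span $m^{3/2+o(1)}$ and work $\tO(m^2)$ with high probability.
\end{enumerate}
\end{theorem}
\begin{proof}
As before, it suffices to implement $\tO(mw)$ calls to a distance routine.

(i)~Square the max-plus adjacency matrix, with a nonnegative diagonal, $O(\log m)$ times. A positive diagonal entry reveals a positive cycle. Each call takes $\tO(m^3)$ work and polylogarithmic span.

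(ii)~Theorem~\ref{thm:encode} replaces each unknown by three, and its auxiliary unknowns only subdivide edges. All graphs that arise therefore have balanced decompositions of width $O(\tau)$, and we add the source to every bag. We use the usual dynamic program~\cite{cz}. Assign each edge to a bag that contains its endpoints. Going up the tree, compute for each bag the longest distances between its vertices, using the edges assigned to its subtree. This is the max-plus closure of a matrix built from the bag's own edges and the matrices of its children, and is computed as in~(i). A positive cycle is detected at the lowest bag whose subtree contains one. Going down the tree, obtain the distances from the source by one matrix-vector product per bag. Each call takes $\tO(m\tau^3)$ work and polylogarithmic span.

(iii)~Run~\ref{it:par}, and stop it if it exceeds its bounds. Accept its distances if the source has distance $0$, no edge improves them, and every other reached vertex has a tight incoming edge. Accepted distances are correct, because the weights in Lemma~\ref{lem:oracle} admit no simple cycle of weight zero. Treat any other outcome as a report of a positive cycle. Finally, check that a cycle returned by \LP{} is positive, and repeat the call if it is not, or if none was found.
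\end{proof}

Structured programs have control-flow graphs of bounded treewidth~\cite{thorup}. With $k$ variables and statements of bounded size, their interval systems have treewidth $O(k)$. For such programs with $k$ and $w$ polylogarithmic, part~(ii) achieves near-quadratic work and near-linear span at the same time.

\subsection{Connection to Weak Partial Order}

In the WPO constructed in~\cite{kvt}, the maximal components correspond to the non-trivial maximal strongly connected components of the dependency graph. Algorithm~\ref{alg:solve} can take the place of iterating such a component until it stabilizes. The nesting inside the component is then not needed, and the result no longer depends on the depth-first forest.

\begin{corollary}
\label{cor:wpo}
Suppose the maximal strongly connected components are given, and $m_C$ constraints have their left-hand side in component $C$. The least fixpoint can be computed in $\tO(w^2\sum_Cm_C^2)$ time. It can also be computed with polynomial work and span $\tO(w\max_P\sum_{C\in P}m_C)$, where $P$ ranges over the paths in the graph of components. Both bounds remain true if constraints $X\sqsupseteq Y\sqcap Z$ are allowed whenever $Z$ is not in the component of $X$.
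\end{corollary}
\begin{proof}
Solve each component once its predecessors are solved. The unknowns of earlier components are then constants in $\Int_W$, so Theorems~\ref{thm:time} and~\ref{thm:parallel}(i) apply.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

This section shows that a truly subquadratic algorithm would speed up circuit satisfiability. We split the inputs of the circuit into two halves, as in~\cite{williams05}. A loop runs through the assignments to the first half, and its body checks all assignments to the second half.

Let $C$ be a Boolean circuit of depth $d$ with $2\nu$ inputs. With a polynomial increase in size and a constant-factor increase in depth, we may assume the following form. Level $0$ consists of the literals. Each gate at level $j\ge1$ is an AND or an OR of two gates at level $j-1$, and the output is at level $d$. Let $K=2^\nu$, and let $\alpha_0,\dots,\alpha_{K-1}$ be the assignments to the first half of the inputs. We identify truth values with $0$ and $1$.

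Figure~\ref{fig:program} defines a program $P_C$. Each \textbf{choose} is a nondeterministic branch, and each \textbf{for} is unrolled. The program has one loop, $K\cdot\poly(|C|)$ statements, and $\poly(|C|)$ variables. It uses only additions and comparisons with constants. We analyze it with $W=K^22^d$.

\begin{figure}[t]
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
$\mathit{pos}\coloneqq0$\\
\textbf{while} $*$ \textbf{do}\\
\>\textbf{choose} $i\in[0,K-1]$: \textbf{assume} $\mathit{pos}\ge i$; \textbf{for} each literal $g$ of the first half: $z_g\coloneqq i+g(\alpha_i)$\\
\>$\mathit{sum}\coloneqq0$\\
\>\textbf{for} each assignment $\beta$ to the second half:\\
\>\>\textbf{for} each literal $g$ of the second half: $z_g\coloneqq\mathit{pos}+g(\beta)$\\
\>\>\textbf{for} each gate $g$ with inputs $g_1,g_2$, level by level:\\
\>\>\>for an AND gate: $z_g\coloneqq z_{g_1}+z_{g_2}$\\
\>\>\>for an OR gate: \textbf{choose} $e\in\{1,2\}$: $z_g\coloneqq z_{g_e}+z_{g_e}$\\
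\>\>$\mathit{sum}\coloneqq\mathit{sum}+z_{\mathrm{output}}$\\
\>\textbf{choose} $i\in[0,K-1]$: \textbf{assume} $\mathit{sum}\ge K2^d(i+1)$; $\mathit{pos}\coloneqq i+1$\\
\textbf{assert} $\mathit{pos}<K$
\end{tabbing}
\caption{The program $P_C$.}
\label{fig:program}
\end{figure}

\begin{lemma}
\label{lem:program}
If $C$ is true on all inputs, then some execution of $P_C$ violates the assertion. Otherwise, the least fixpoint of the interval system of $P_C$ proves the assertion.
\end{lemma}
\begin{proof}
Suppose that $C$ is always true, and that $\mathit{pos}=n<K$ at the loop head. Choose $i=n$ in the first branch, and choose a true input at every true OR gate. By induction on $j$, each true gate $g$ at level $j$ gets $z_g=2^j(n+1)$. Hence $\mathit{sum}=K2^d(n+1)$, and the last branch can set $\mathit{pos}$ to $n+1$. Repeating this reaches $\mathit{pos}=K$.

Now suppose that $C(\alpha_n,\beta^*)=0$. Assign $[0,n]$ to $\mathit{pos}$ at the loop head, leave the other variables unconstrained, and propagate intervals through the body. After the first branch, the upper bound of $z_g$ for a literal $g$ of the first half is
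\[
\max_{i\le n}\,\bigl(i+g(\alpha_i)\bigr)=n+g(\alpha_n).
\]
Consider the block for $\beta$. The upper bound at an AND gate is the sum of those at its inputs, and at an OR gate it is twice their maximum. By induction, the upper bound of $z_g$ at level $j$ is at most $2^j(n+1)$, with equality iff $g$ is true on $(\alpha_n,\beta)$. The block for $\beta^*$ therefore leaves the final upper bound of $\mathit{sum}$ below $K2^d(n+1)$.

Thus, only the choices $i<n$ are feasible in the last branch, and $\mathit{pos}\in[0,n]$ is inductive. All finite bounds that arise lie in $[0,W]$. We have constructed a solution in $\Int_W$ that proves the assertion, so the least fixpoint proves it too.
\end{proof}

Call an analyzer \emph{interval-complete} if it is sound and proves every assertion that the least fixpoint proves. It may use any abstract domain or method. We measure its time in terms of the number $m$ of constraints in the interval system of its input. The Strong Exponential Time Hypothesis (SETH)~\cite{ip} states that there is no $\varepsilon>0$ such that, for all $k$, satisfiability of $k$-CNF formulas with $n$ variables can be decided in $O(2^{(1-\varepsilon)n})$ time.

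\begin{theorem}
\label{thm:lower}
Let $0<\varepsilon<1$, and consider programs with one loop, additions, and constant guards. If an interval-complete analyzer runs in $m^{2-\varepsilon}\poly(w)$ time, then satisfiability of circuits $C$ with $n$ inputs can be decided in $2^{(1-\varepsilon/2)n}\poly(|C|)$ time. SETH fails even if the analyzer achieves this time only for $w=O(\log m)$.
\end{theorem}
\begin{proof}
Pad the circuit so that $n=2\nu$, and apply Lemma~\ref{lem:program} to its negation. The analyzer proves the assertion iff the original circuit is satisfiable. The system has $m=K\cdot\poly(|C|)$ constraints and $w=O(\nu+d)$. The running time is therefore $K^{2-\varepsilon}\poly(|C|)$. For fixed $k$, a $k$-CNF formula has a circuit of size $\poly(n)$ and depth $O(\log n)$, so in that case $w=O(\log m)$.
\end{proof}

By a theorem of Williams~\cite{williams13}, a deterministic satisfiability algorithm of this speed for general circuits would also imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. For CNF formulas, the systems above have polylogarithmic treewidth. Under SETH, the time in Theorem~\ref{thm:time} and the work in Theorem~\ref{thm:parallel}(ii) thus have the optimal exponent in $m$.

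\section{Related Work}
\label{sec:related}

The closest work is the sequence of exact algorithms by Su and Wagner~\cite{su}, Leroux and Sutre~\cite{leroux}, and Gawlitza et al.~\cite{gawlitza09}. The ideas of saturating an increasing cycle, and of counting saturations and enabled guards, come from these papers. Their cubic bound counts arithmetic operations on unbounded integers and does not depend on $w$. Theorem~\ref{thm:time} improves on it when $w\le m^{1/2-\varepsilon}$, and in particular for machine integers.

Esparza, Kiefer, and Luttenberger~\cite{ekl} developed Newton's method for program analysis. They showed that it converges within $n$ steps for $n$ polynomial equations over a commutative idempotent semiring. Our Newton step is theirs for additive rules. Ceilings and guards are not max-plus polynomials, and restarting their bound after each event gives $O(m^2)$ steps. The amortization in \S\ref{sec:steps} is what reduces this to $\tO(mw)$. Paths with ceilings, but without sums of unknowns or guards on other unknowns, have been studied in routing for electric cars~\cite{dorfman}.

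Policy iteration~\cite{costan,gs07} also avoids widening. The max-policy algorithm of Gawlitza and Seidl~\cite{gs07} computes the least fixpoint with arbitrary intersections, a problem that is at least as hard as solving parity games~\cite{gs08}. Monniaux and Seidl~\cite{ms26} recently extended this approach, replacing mathematical optimization by value iteration. These methods cover more systems than ours, but do not come with polynomial time bounds. Monniaux~\cite{monniaux} discusses the predictability that exact solving offers.

Kim, Venet, and Thakur preserve Bourdoncle's result while adding parallelism~\cite{kvt} or reducing memory~\cite{mikos}. Their techniques apply to every abstract domain. Ours is specific to intervals, and on the systems of Definition~\ref{def:interval} its result is contained in every solution in $\Int_W$ that widening can produce, under any schedule. Widening remains much cheaper when loops are nested shallowly, and Theorem~\ref{thm:lower} indicates that this difference is inherent.

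Earlier hardness results concern more general problems. These include bound propagation with integer rounding~\cite{bordeaux} and invariants for succinctly represented control-flow graphs~\cite{gm12}. Fine-grained lower bounds are known for other analyses, such as Andersen's pointer analysis~\cite{mp}. Our use of an offset that grows with $\mathit{pos}$, so that only the latest assignment matters, resembles reductions for incremental shortest paths~\cite{rz}.

\section{Conclusion}
\label{sec:conclusion}

We gave an algorithm for the least fixpoint of interval constraints with addition, negation, multiplication, and constant intersections, over $w$-bit bounds. Its output is the same for every execution. We proved that it takes $O(mw\log(mw))$ Newton steps, which yields $\tO(m^2w^2)$ sequential time and $\tO(mw)$ span. For word-size bounds, the best possible result can thus be computed within polylogarithmic factors of Bourdoncle's worst-case bound for widening. We also showed that, under SETH, no sound analyzer attains this precision in truly subquadratic time.

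Two questions remain open. The first is whether a subcubic bound can be made independent of $w$. The second is whether near-quadratic work and near-linear span can be achieved together on every dependency graph.

\end{document}
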